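# On Estimation Error Outage at Large Thresholds for Gauss-Markov Signals Sent Over Band-Limited Rayleigh Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements of a vector Gauss-Markov process are forwarded uncoded over independent Rayleigh fading channels to a Kalman filter that knows the gains. The Doppler spectrum fills a band $[-\omega,\omega]$, so i.i.d. fading and Clarke's model are both included. We determine the logarithm of the estimation error outage probability, up to a factor $1+o(1)$, as the threshold tends to the largest possible error. The result is uniform over all SNRs bounded away from zero, and it is given by an equilibrium problem for charges on a circle and a concentric arc. It holds for every controllable and detectable unstable system. It also holds for stable systems whose measurements decorrelate from the state at a common exponential rate, and for marginally stable systems that are detectable from each sensor and have no eigenvalue cycles. At fixed SNR, the error of an unstable system has a log-normal tail, whose constant is given by condenser capacities of the Doppler band. The same constant is the best achievable for the state under feedback control with these measurements.

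**Index Terms.** Estimation Over Fading Channels, Kalman Filter, Outage Probability, Doppler Spectrum, Potential Theory

## I. Introduction

A remote monitor or controller with a tight delay budget cannot average out fading by coding. Its error stays small most of the time and grows during long fades. A reliability requirement therefore concerns the tail of the error distribution. The designer needs to know how fast this tail decays, and how the decay depends on the signal dynamics, the SNR and the speed of the fading.

With known channel gains, the error covariance of the Kalman filter follows a random Riccati equation. In [1], its convergence in law is proved under ergodicity assumptions. In [2], its mean is shown to be bounded for faded measurements, and sufficient stability conditions for Markovian network states are given in [3]. For packet erasures, a moderate deviations principle is obtained in [4] as the erasure probability vanishes. In [5], the critical erasure probability is characterized through *eigenvalue cycles*, that is, eigenvalues whose ratios are roots of unity. Our definition of modes adapts that idea.

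Our starting point is the work of Parseh and Kansanen [6] on scalar signals and i.i.d. fading. They derive an integral equation for the stationary error density. For Rayleigh fading they solve it, up to a constant, below the process noise variance, and show that the outage probability there is inversely proportional to the SNR at high SNR. In [7], the high SNR analysis is extended to vector signals with orthogonal space-time codes. These results do not describe the tail. Moreover, the integral equation requires a Markov error process, whereas the standard physical model of fading [8] is band-limited and is not Markov of any order.

In this paper, we find the tail for vector signals and band-limited fading, jointly in the threshold and the SNR. One variational formula covers all controllable and detectable unstable systems. Under the additional conditions of Theorem 1, it covers stable and marginally stable systems as well. To our knowledge, the tail exponent had not been determined even for the model of [6].

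The analytic tools have a long history. Logarithmic capacity governs the prediction of band-limited sequences [9]. Condenser capacity governs the widths of classes of analytic functions [10], and the polynomial version in [11] involves energy problems closely related to ours. The case in which our arc lies on the unit circle occurs for Toeplitz determinants in [12]. Small deviations of polynomially weighted stationary sequences are treated in [13]. Our contribution is to reduce Kalman filter outage to such a problem, uniformly in the SNR, and to handle the irregular sampling of the channel caused by eigenvalue cycles.

After introducing the model, we state the main theorem and the two lemmas on which it rests. We then evaluate the exponent at fixed and at high SNR and apply it to feedback control. The longer proofs are in the appendices.

## II. System Model and Problem Definition

Consider the model
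$$
\begin{aligned}
x(n)&=Ax(n-1)+Bu(n),\qquad x(n)\in\mathbb C^d,\\
y_l(n)&=\sqrt s\,h_l(n)C_lx(n)+v_l(n),\qquad l=1,\dots,L,
\end{aligned}
\tag{1}
$$
where $u$ and the $v_l$ are independent white $\mathcal{CN}(0,I)$ sequences and $s$ is the SNR. Throughout, $(A,B)$ is controllable and the system is detectable from $C_1,\dots,C_L$ jointly.

The gains $h_l$ are stationary circular Gaussian sequences, independent of each other and of the noises, and known at the receiver. Their covariance is
$$
r(j)=E\,h_l(n+j)\overline{h_l(n)}=\int e^{\mathrm ij\xi}\,d\mu(\xi).
$$
We assume that $\mu$ is a probability measure on $[-\omega,\omega]$, $0<\omega\le\pi$, whose absolutely continuous part has a positive density almost everywhere on this band. We write $\beta=\omega/\pi$. Clarke's model has density $1/(\pi\sqrt{\omega^2-\xi^2})$. The Rayleigh model of [6] has $d=L=1$, $A=\rho$, $B=\sigma_u$, $C_1=1$, and $\mu$ uniform on $[-\pi,\pi]$.

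Let $M(n)$ be the error covariance of the Kalman filter given the gains. Let $\varrho(A)$ be the spectral radius of $A$, and put $W_k=\sum_{j<k}A^jBB^*A^{*j}$.

- If $\varrho(A)<1$, we take the signal to be stationary, with covariance $\Pi=W_\infty$, and set $M_{\max}=\operatorname{tr}\Pi$.
- If $\varrho(A)\ge1$, we take $x(0)=0$ and set $M_{\max}=\infty$.

The estimation error outage probability at threshold $D$ is
$$
P_{\rm out}(D)=\lim_{n\to\infty}\Pr\big(\operatorname{tr}M(n)\ge D\big).
$$
The limit exists because the Riccati map is monotone and the fading is stationary. The probabilities decrease with $n$ in the first case and increase in the second. We study $P_{\rm out}(D)$ as $D\uparrow M_{\max}$.

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $f\sim g$ if $f/g\to1$. The letters $c$ and $K$ denote positive constants that may change from line to line.

## III. The Outage Exponent

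### A. An Equilibrium Problem

For $b\ge0$ and $\omega>0$, let $\Gamma=\{e^{-b+\mathrm i\xi}:|\xi|\le\omega\}$. This is an arc, or a full circle if $\omega\ge\pi$. Let $\mathbb T$ be the unit circle, and let $\mathcal I(\nu)=-\iint\log|z-z'|\,d\nu\,d\nu$ be the logarithmic energy. Define
$$
\mathcal E_{\omega,b}(N,T)=\max\big\{T\nu(\Gamma)-\mathcal I(\nu):\ \nu\ge0\text{ on }\mathbb T\cup\Gamma,\text{ of total mass }N\big\}.
\tag{2}
$$
In our application, $N$ is the duration of a fade and $T$ is its logarithmic depth. For $0<\delta\le1$, put
$$
\mathcal E^\delta_{\omega,b}(N,T)=\mathcal E_{\omega/\delta,\,b/\delta}(\delta N,T),\qquad \mathcal E^0_{\omega,b}=0.
$$

Let $\sigma$ and $\sigma_\Gamma$ be normalized arc length on $\mathbb T$ and $\Gamma$. Energies in the closed unit disc are nonnegative, so $\mathcal E\le NT$. Testing (2) with $a\sigma_\Gamma+(N-a)\sigma$, whose energy is $a^2\mathcal I(\sigma_\Gamma)$, gives
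$$
cNT\le\mathcal E_{\omega,b}(N,T)\le NT
\tag{3}
$$
whenever $b=0$ or $T/N$ is bounded away from zero.

### B. The Main Theorem

Let $\mathcal U$ be the sum of the generalized eigenspaces of $A$ with $|\lambda|\ge1$. Negative powers of $A$ are taken on $\mathcal U$. Let $p$ be the least positive integer such that $(\lambda/\lambda')^p=1$ whenever a ratio of two such eigenvalues is a root of unity. Thus $p=1$ means that no two distinct eigenvalues on $\mathcal U$ form a cycle.

A *mode* is a vector $\zeta\ne0$ with $A^p\zeta=\alpha\zeta$ and $|\alpha|\ge1$. Its growth rate is $b(\zeta)=p^{-1}\log|\alpha|$. Sensor $l$ sees the mode at the lags
$$
\Lambda_l(\zeta)=\{j\ge0:\ C_lA^{-j}\zeta\ne0\}.
$$
This set has period $p$, and we denote its density by $\delta_l(\zeta)$. By detectability, every mode has $\delta_l(\zeta)>0$ for some $l$. The data $(b,\Lambda_1,\dots,\Lambda_L)$ take finitely many values.

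**Theorem 1.** *Fix $s_0>0$. Under the assumptions of Section II, the following hold as $D\uparrow M_{\max}$, uniformly in $s\ge s_0$.*

*(a) If $\varrho(A)>1$, then*
$$
-\log P_{\rm out}(D)\sim\min_{\zeta:\,b(\zeta)>0}\ \sum_{l=1}^L\mathcal E^{\delta_l(\zeta)}_{\omega,b(\zeta)}\Big(\frac{\log D}{2b(\zeta)},\ \log(sD)\Big).
$$

*(b) Let $\varrho(A)<1$, and suppose that $|A^j\Pi C_l^*|^{1/j}\to e^{-b}>0$ with the same $b$ for all $l$. Then, with $\eta=M_{\max}-D$,*
$$
-\log P_{\rm out}(D)\sim L\,\mathcal E_{\omega,b}\Big(\frac{\log(1/\eta)}{2b},\ \log\frac s\eta\Big).
$$

*(c) Let $\varrho(A)=1$, and suppose that each pair $(A,C_l)$ is detectable. Put $N=\min\{k:\operatorname{tr}W_k\ge D\}$. If $p=1$, then*
$$
-\log P_{\rm out}(D)\sim L\,\mathcal E_{\omega,0}\big(N,\ \log(sDN)\big).
$$
*If $p>1$, the ratio of the left side to the right side lies between $\beta/p-o(1)$ and $1+o(1)$.*

*Proof.* See Appendix C. ∎

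For the scalar model of [6], the theorem gives an exact equivalent for every $\rho\ne0$.

### C. Deep Fades and Visibility of Modes

The first ingredient is the probability of a long, deep fade. For a finite set $J$ of lags and a given $b\ge0$, put
$$
Y_l(J)=\sum_{j\in J}e^{-2bj}|h_l(n-j)|^2.
$$

**Lemma 1.** *Let $N,T\to\infty$ and $y=Ne^{-T+o(T)}$.*

*(i) Let $\Lambda$ be a periodic set of nonnegative integers with density $\delta$. Suppose that $b>0$ and $\liminf T/N>0$, or that $b=0$ and $\delta=1$. Then*
$$
\big|\log\Pr(Y_l(J)\le y)+\mathcal E^\delta_{\omega,b}(N,T)\big|\le(\epsilon+o(1))NT,
$$
*uniformly over the sets $J\subset[0,2N)$ that differ from $\Lambda\cap[0,N)$ in at most $\epsilon N$ elements.*

*(ii) If $b=0$, then $\log\Pr(Y_l(J)\le y)\le-\beta|J|T+o(NT)$, uniformly over $J\subset[0,N)$.*

*Proof.* See Appendix A. ∎

A periodic pattern thus matters only through its density. It acts like uniform sampling of the channel with the possibly fractional period $1/\delta$.

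The second ingredient says that no state can hide from the sensors much better than a mode can. Write $\mathcal U=\bigoplus_\alpha\mathcal U_\alpha$ for the decomposition into generalized eigenspaces of $A^p$, and $z_\alpha$ for the components of $z\in\mathcal U$.

**Lemma 2.** *For every $\epsilon>0$ there are $c>0$ and a multiple $N_0$ of $p$ with the following property. For each $z\in\mathcal U$ and each $\alpha$ there is a mode $\zeta\in\mathcal U_\alpha$ such that, for all $l$ and all $N\ge N_0$,*
$$
|C_lA^{-j}z|\ge cN^{-d}e^{-b(\zeta)j}|z_\alpha|
$$
*for all but at most $\epsilon N$ of the lags $j\in\Lambda_l(\zeta)\cap[0,N)$.*

*Proof.* See Appendix B. ∎

## IV. The Exponent at Fixed and at High SNR

For $b>0$, define
$$
V(\omega,b)=\min_\nu\iint\frac12\log\Big(1+\frac{\sinh^2b}{\sin^2\frac{\xi-\xi'}2}\Big)\,d\nu(\xi)\,d\nu(\xi'),
$$
where $\nu$ ranges over probability measures on $[-\omega,\omega]$. The kernel is the Green function $g(z,z')=\log|(1-z\bar z')/(z-z')|$ of the disc, restricted to $\Gamma$. Hence $1/V$ is the capacity of the condenser $(\Gamma,\mathbb T)$. For $\omega\ge\pi$, the minimizer is uniform on $\Gamma$ and $V=b$. The standard facts of potential theory that we use can be found in [14].

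**Lemma 3.**

*(i) For $b>0$ there is $t_1\ge2b$, with $t_1>2b$ if $\omega<\pi$, such that $\mathcal E_{\omega,b}(N,T)=T^2/(4V(\omega,b))$ for $0\le T\le t_1N$.*

*(ii) For $\omega\le\pi$, put $I_\Gamma=b-\log\sin(\omega/2)$. Then $\mathcal E_{\omega,b}(N,T)=NT-N^2I_\Gamma$ for $T\ge2N(I_\Gamma+\log2)$.*

*(iii) For $\omega\le\pi$, $\mathcal E_{\omega,0}(N,T)\sim\beta NT$ as $T/N\to0$.*

*Proof.* (i) Expanding $\log|1-z\bar z'|$ gives
$$
\mathcal I(\nu)=\iint_{\Gamma\times\Gamma}g\,d\nu\,d\nu+\sum_{k\ge1}\frac1k\Big|\int z^kd\nu\Big|^2.
$$
Hence $\mathcal E\le\max_a(Ta-Va^2)=T^2/(4V)$. Let $\nu_*$ be the Green equilibrium measure of $\Gamma$, let $\hat\nu_*$ be its balayage onto $\mathbb T$, and put $a=T/(2V)$. The moments of order $k\ge1$ of $a\nu_*+N\sigma-a\hat\nu_*$ vanish. This measure therefore attains the bound whenever it is nonnegative.

The density $d\hat\nu_*/d\sigma$ is the inner normal derivative of the Green potential $\phi$ of $\nu_*$. By Frostman's theorem $\phi\le V$, so the maximum principle gives $\phi(z)\le(V/b)\log(1/|z|)$ for $e^{-b}<|z|<1$. The density is thus at most $V/b$, and $T\le2bN$ suffices.

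If $\omega<\pi$, the two harmonic functions differ, since otherwise $\nu_*$ would be uniform on a full circle. Hopf's lemma then makes the maximum of the density strictly smaller than $V/b$.

(ii) The arc has logarithmic capacity $e^{-b}\sin(\omega/2)$. The potential of its equilibrium measure $\nu_\Gamma$ equals $I_\Gamma$ on $\Gamma$ and is at least $-\log2$ on $\mathbb T$. From $\mathcal I(\nu-N\nu_\Gamma)\ge0$ we get
$$
\mathcal I(\nu)\ge N^2I_\Gamma-2N(I_\Gamma+\log2)\big(N-\nu(\Gamma)\big).
$$
So $N\nu_\Gamma$ is optimal in the stated range.

(iii) This is proved in Step 5 of Appendix A. ∎

When $\varrho(A)=1$, let $m$ be the largest size of a Jordan block on the unit circle. Then $A^jB=j^{m-1}\sum_{|\lambda|=1}\lambda^jB_\lambda+o(j^{m-1})$, and controllability forces some $B_\lambda\ne0$. The cross terms average out, so
$$
\operatorname{tr}W_k\sim c_0k^{2m-1},\qquad c_0=\frac{\sum_\lambda|B_\lambda|^2}{2m-1}>0.
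\tag{4}
$$
Since $\mathcal E$ is $N$-Lipschitz in $T$, Theorem 1 and Lemma 3 give the following.

**Corollary 1.** *Fix $s>0$. In cases (a), (b), and (c) with $p=1$, of Theorem 1, $-\log P_{\rm out}(D)$ is equivalent respectively to*
$$
\mathcal K\log^2D,\qquad\frac{L\log^2(1/\eta)}{4V(\omega,b)},\qquad L\beta\,\frac{2m}{2m-1}\Big(\frac D{c_0}\Big)^{\frac1{2m-1}}\log D,
$$
*where*
$$
\mathcal K=\frac14\min_{\zeta:\,b(\zeta)>0}\ \sum_{l:\,\delta_l(\zeta)>0}\frac1{V\big(\omega/\delta_l(\zeta),\ b(\zeta)/\delta_l(\zeta)\big)}.
$$
*In particular, in these cases all moments of $\operatorname{tr}M(n)$ are bounded in $n$.*

These exponents do not involve the SNR, and they depend on the Doppler spectrum only through its band. For the i.i.d. model of [6], they are $\log^2D/(4\log|\rho|)$ if $|\rho|>1$, $\log^2(1/\eta)/(4\log(1/|\rho|))$ if $0<|\rho|<1$, and $2\sigma_u^{-2}D\log D$ if $|\rho|=1$.

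Comparing the kernel of $V$ with $-\log|e^{\mathrm i\xi}-e^{\mathrm i\xi'}|$ gives, for $\omega\le\pi$,
$$
\log\frac{2\sinh b}{\sin(\omega/2)}\le V(\omega,b)\le\log\frac{2\sqrt{\sinh^2b+\omega^2}}{\sin(\omega/2)}.
$$
Thus slow fading reduces the exponent only logarithmically in $\omega$ in cases (a) and (b), but linearly in case (c). For example, $\rho=2$ and $\omega=2\pi/100$ give $3.86<V<3.87$. Every stable autoregressive approximation of this channel has a full band, and hence $V=\log2$. It overstates the exponent by a factor of about $5.6$, whatever its order.

Lemma 3 also describes the exchange between SNR and threshold. Take the scalar signal with $|\rho|>1$ and $\omega<\pi$, and put $s=D^\theta$ and $N=\log D/(2\log|\rho|)$. There are constants $0<\theta_1\le\theta_2$ such that
$$
-\log P_{\rm out}(D)\sim
\begin{cases}
\log^2(sD)\big/\big(4V(\omega,\log|\rho|)\big),&0\le\theta\le\theta_1,\\[2pt]
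N\log s+N^2\log\big(|\rho|\sin(\omega/2)\big),&\theta\ge\theta_2.
\end{cases}
$$
In the first regime only the product $sD$ matters. In the second, each of the $N$ channel samples contributes a full order of diversity. Formula (2) covers the transition.

As noted in [6], uncoded transmission of a divergent signal is impractical. Case (a) becomes relevant once the loop is closed. Add a control term $Fa(n-1)$ to the state equation, where $(A,F)$ is stabilizable and $a(n)$ is a function of the gains and outputs up to time $n$.

**Corollary 2.** *Let $\varrho(A)>1$ and fix $s>0$. As $D\to\infty$, every controller satisfies*
$$
\liminf_n\Pr(|x(n)|^2\ge D)\ge e^{-(\mathcal K+o(1))\log^2D}.
$$
*If $\varrho(A+FH)<1$ and $\hat x(n)$ is the Kalman estimate, the controller $a(n)=H\hat x(n)$ satisfies*
$$
\sup_n\Pr(|x(n)|^2\ge D)\le e^{-(\mathcal K-o(1))\log^2D}.
$$

*Proof.* The receiver can subtract the effect of the control, so $x(n)$ is conditionally $\mathcal{CN}(\hat x(n),M(n))$ with the same $M(n)$ as before. If $\operatorname{tr}M(n)\ge D$, some coordinate has conditional variance at least $D/d$. Whatever its mean, its squared modulus is then at least $D$ with probability at least $e^{-d}$. This proves the first bound.

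For the second, the error $e=x-\hat x$ satisfies
$$
\Pr(|e(n)|^2\ge D)\le P_{\rm out}(D/\log^3D)+de^{-\log^3D}=e^{-(\mathcal K-o(1))\log^2D}.
$$
Also $x(n)=(A+FH)x(n-1)-FHe(n-1)+Bu(n)$. Hence $|x(n)|^2\ge D$ implies that $|e(n-1-j)|^2$ or $|u(n-j)|^2$ is at least $cDe^{cj}$ for some $j\ge0$. Summing over $j$ completes the proof. ∎

## V. Conclusions

Under the hypotheses of Theorem 1, the outage exponent at large thresholds is the value of the equilibrium problem (2), uniformly over SNRs bounded away from zero. The dynamics set the radius of the arc, the Doppler band sets its aperture, and eigenvalue cycles rescale both. The results concern the logarithm of the outage probability and do not give prefactors. For marginally stable systems with eigenvalue cycles, the exponent was determined only up to a constant factor.

## Appendix A: Proof of Lemma 1

We first reduce the probability to a determinant. We then flatten the spectrum, straighten the sampling pattern, and evaluate the result as a Coulomb gas.

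**Step 1: Reduction to a determinant.** Put
$$
G_J=\big[e^{-b(j+k)}r(j-k)\big]_{j,k\in J},\qquad\Delta(J,T)=\log\det(I+e^TG_J).
$$
Then $E\exp(-e^TY_l(J))=e^{-\Delta(J,T)}$. Under the measure tilted by $\exp(-e^TY_l(J))$, the mean of $e^TY_l(J)$ is at most $|J|\le3N$. Markov's inequality under the tilted measure and Chernoff's bound give
$$
\tfrac12e^{-\Delta(J,T)}\le\Pr\big(Y_l(J)\le6Ne^{-T}\big)\le e^{6N-\Delta(J,T)}.
$$
Since $0\le\partial_T\Delta\le|J|$, it follows that $-\log\Pr(Y_l(J)\le y)=\Delta(J,T)+o(NT)$, uniformly in $J$.

Adding an index to $J$ multiplies the determinant by a Schur complement between $1$ and $1+e^T$. For (i), it therefore suffices to prove
$$
\Delta(\Lambda\cap[0,N),T)=\mathcal E^\delta_{\omega,b}(N,T)+o(NT).
\tag{5}
$$

For (ii), let $b=0$. Choose a set of Lebesgue measure $2\pi(\beta-\epsilon)$ on which $d\mu\ge c\,d\xi/2\pi$. Then $G_J\succeq cP$, where $P$ is a principal submatrix of the Toeplitz matrix of the indicator of this set. We have $0\preceq P\preceq I$ and $\operatorname{tr}P=(\beta-\epsilon)|J|$. Concavity of the logarithm gives
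$$
\Delta(J,T)\ge(\beta-\epsilon)|J|\log(1+ce^T),
\tag{6}
$$
which proves (ii).

In proving (5), we may assume that $\delta>0$ and, passing to subsequences, that $T/N$ has a limit in $[0,\infty]$. Steps 2 to 4 treat a nonzero limit.

**Step 2: Flattening the spectrum.** We claim that, uniformly over polynomials $P$ of degree at most $k$,
$$
\max_{|\xi|\le\omega}|P(e^{\mathrm i\xi})|^2\le e^{o(k)}\int|P(e^{\mathrm i\xi})|^2d\mu.
\tag{7}
$$
We use Remez's inequality [15]. If a real polynomial of degree $k$ is bounded by $1$ in modulus on an interval outside a subset of relative measure $\theta\le1/2$, then it is bounded by $e^{Kk\sqrt\theta}$ on the whole interval, with $K$ absolute.

Normalize the integral in (7) to $1$. Given $\theta>0$, positivity of the density and Chebyshev's inequality give $|P|^2\le K_\theta$ outside a subset of the band of measure $\theta$. On a subinterval $[\xi_0-\ell,\xi_0+\ell]$ of the band, $(1+t^2)^k|P|^2$ is a real polynomial of degree at most $2k$ in $t=\tan((\xi-\xi_0)/2)$. Thus $|P|^2\le K_\theta\exp\big(Kk(\ell^2+\sqrt{\theta/\ell})\big)$ there. Choosing first $\ell$ and then $\theta$ small proves (7).

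The bound (7) holds both for $\mu$ and for the uniform measure on the band. The two corresponding matrices $G_J$ therefore bound each other up to a factor $e^{o(N)}$. Replacing $\mu$ by the uniform measure changes $\Delta$ by $o(N^2)=o(NT)$. We may now take $r(t)=\sin(\omega t)/(\omega t)$, which is defined for all real $t$.

**Step 3: Straightening the pattern.** Let $t_0<t_1<\cdots$ enumerate $\Lambda\cap[0,N)$, and put $t'_k=k/\delta$. Both sequences are $1$-separated, and $|t_k-t'_k|\le K$. We claim that corresponding principal minors of $[r(t_j-t_k)]$ and $[r(t'_j-t'_k)]$ agree up to a factor $e^{O(N\log N)}$.

Up to a constant, $r$ is the reproducing kernel of the Paley-Wiener space of $L^2(\mathbb R)$ functions with spectrum in $[-\omega,\omega]$. In the corresponding norm, a principal minor is the product, over its indices $k$, of
$$
\sup\big\{|f(t_k)|^2:\ \|f\|\le1,\ f(t_j)=0\text{ for its indices }j<k\big\}.
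\tag{8}
$$
Given such an $f$, define
$$
f_1(z)=f(z)\prod_{j<k}\frac{z-t_k+t'_k-t'_j}{z-t_j},
$$
with the product over the same indices. The poles are removable, so $f_1$ is in the Paley-Wiener space. On the line $\operatorname{Im}z=1$, the product has modulus at most $\exp(K\sum_j|z-t_j|^{-1})\le N^K$. By Plancherel's theorem, the $L^2$ norms on this line and on $\mathbb R$ agree up to a factor $e^\omega$. Hence $\|f_1\|\le e^{2\omega}N^K$.

The translate $f_1(\cdot+t_k-t'_k)$ vanishes at the points $t'_j$. Its modulus at $t'_k$ is
$$
|f(t_k)|\prod_{j<k}\frac{t'_k-t'_j}{t_k-t_j}\ge N^{-K}|f(t_k)|.
$$
By symmetry, the quantities (8) for the two sequences agree up to a factor $N^K$. This proves the claim.

The weights $e^{-2bt_k}$ and $e^{-2bt'_k}$ agree up to a constant factor. Expanding $\det(I+e^TG_J)$ in principal minors, all of which are nonnegative, shows that replacing $t_k$ by $t'_k$ changes $\Delta$ by $O(N\log N)=o(NT)$.

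**Step 4: The Coulomb gas.** There are $k=\delta N+O(1)$ sampling points. Let $\Gamma$ now be the arc with parameters $(\omega/\delta,b/\delta)$, and put $\Phi(t)=\mathcal E_{\omega/\delta,b/\delta}(1,t)$. The function $\Phi$ is $1$-Lipschitz, and $\mathcal E^\delta_{\omega,b}(N,T)=(\delta N)^2\Phi(T/\delta N)$.

The matrix $I+e^TG$ is the Gram matrix of $1,z,\dots,z^{k-1}$ for the measure $\tau=\sigma+e^T\mu_\Gamma$. Here $\mu_\Gamma$ is the image of the uniform spectrum under $\xi\mapsto e^{(-b+\mathrm i\xi)/\delta}$, so $c\sigma_\Gamma\le\mu_\Gamma\le K\sigma_\Gamma$. Heine's formula gives
$$
e^\Delta=\frac1{k!}\int\prod_{i<j}|z_i-z_j|^2\,d\tau(z_1)\cdots d\tau(z_k).
$$

Suppose that $T/k\to t\in(0,\infty)$. Let $\mathcal I_R$ be the energy with the kernel truncated from above at $R$. Since $\tau\le e^{T1_\Gamma}(\sigma+\mu_\Gamma)$, passing to empirical measures gives
$$
\Delta\le k^2\max_\nu\big[(T/k)\nu(\Gamma)-\mathcal I_R(\nu)\big]+k(R+\log2),
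$$
where $\nu$ ranges over probability measures on $\mathbb T\cup\Gamma$. The functionals $t\nu(\Gamma)-\mathcal I_R(\nu)$ are upper semicontinuous on a compact set and decrease with $R$. Their maxima therefore decrease to $\Phi(t)$, and $\limsup\Delta/k^2\le\Phi(t)$.

Conversely, let $\nu$ be a probability measure with $\nu\le K\sigma_\Gamma$ on $\Gamma$ and $\nu\le K\sigma$ off $\Gamma$. Then $\tau\ge ce^{T1_\Gamma}\nu$, and Jensen's inequality gives
$$
\Delta\ge kT\nu(\Gamma)-k(k-1)\mathcal I(\nu)-O(k\log k).
\tag{9}
$$
Such measures approach the value $\Phi(t)$. Indeed, a maximizer has finite energy and hence no atoms. Deleting small neighborhoods of the endpoints of $\Gamma$, if there are any, and renormalizing changes its value arbitrarily little. Averaging over sufficiently small rotations then produces bounded densities, preserves $\nu(\Gamma)$, and by convexity does not increase the energy. This proves (5) for $0<t<\infty$.

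If $T/k\to\infty$, we use $\Delta\le k(T+1)$ and (9) with $\nu=\sigma_\Gamma$. Both sides of (5) are then $kT(1+o(1))$.

**Step 5: The case $b=0$, $\delta=1$, $T/N\to0$.** Choose a smooth function $\chi\ge1_\Gamma$ on $\mathbb T$ with mean $\bar\chi\le\beta+\epsilon/2$. The outer function with squared modulus $e^{\bar\chi-\chi}$ equals $1$ at the origin, and its Taylor series converges uniformly on the closed disc. A Taylor polynomial $P_0$ therefore satisfies $P_0(0)=1$ and $|P_0|^2\le\exp(\beta+\epsilon-1_\Gamma)$ on $\mathbb T$.

For $T\ge1$, the polynomial $P=P_0^{\lceil T\rceil}$ has degree $O(T)$. Viewing $\mu$ as a measure on $\Gamma$, we have
$$
\int|P|^2\,d(\sigma+e^T\mu)\le2e^{(\beta+\epsilon)\lceil T\rceil}.
$$
The ratio of the Toeplitz determinants of orders $j+1$ and $j$ is the minimum of this integral over polynomials of degree at most $j$ with $P(0)=1$. The first $O(T)$ ratios are at most $1+e^T$. Hence
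$$
\Delta([0,N),T)\le N\big((\beta+\epsilon)T+K\big)+KT^2.
\tag{10}
$$
By (6) and (10), $\Delta\sim\beta NT$.

Applying (6) and (10) with $T=tN$ and using Steps 2 to 4, we also get $(\beta-\epsilon)t\le\Phi(t)\le(\beta+\epsilon)t+Kt^2$, where $K$ depends on $\epsilon$. So $\Phi(t)\sim\beta t$ as $t\to0$. This proves Lemma 3(iii) and completes the proof of (5). ∎

## Appendix B: Proof of Lemma 2

Let $S=A^{-p}$ on $\mathcal U$, and let $\mathcal A$ be the algebra of polynomials in $S$. It contains $S^{-1}$ and the spectral projections $P_\alpha$ onto $\mathcal U_\alpha$. For $0\le a<p$, define the seminorms
$$
q_{l,a}(z)=\sup\{|C_lA^{-a}Xz|:\ X\in\mathcal A,\ \|X\|\le1\}.
$$
They satisfy $q_{l,a}(Xz)\le\|X\|q_{l,a}(z)$ for $X\in\mathcal A$.

*Choice of the mode.* If a family of these seminorms has no common nonzero null vector in $\mathcal U_\alpha$, its maximum is at least $c_1|\cdot|$ there. One constant $c_1>0$ serves all the finitely many families. Hence the seminorms with $q_{l,a}(z_\alpha)<c_1|z_\alpha|$ have a nontrivial common null space in $\mathcal U_\alpha$. This space is $S$-invariant, so it contains a mode $\zeta$.

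If $a\in\Lambda_l(\zeta)$, then $q_{l,a}(\zeta)\ne0$, and therefore $q_{l,a}(z_\alpha)\ge c_1|z_\alpha|$. Writing $z_\alpha=(S^{-k}P_\alpha)S^kz$, we obtain
$$
q_{l,a}(S^kz)\ge c(1+k)^{-d}e^{-b(\zeta)pk}|z_\alpha|,\qquad k\ge0.
\tag{11}
$$

*From seminorms to individual lags.* By the choice of $p$, for every integer $t\ge1$ the map $\lambda\mapsto\lambda^t$ is injective on the spectrum of $S$. Its derivative does not vanish there. Thus $S$ is a polynomial in $S^t$, and $S^t$ generates $\mathcal A$.

Suppose that $C_lA^{-a}S^kz'=0$ for all $k$ in a $d$-term arithmetic progression. The Cayley-Hamilton theorem then gives $q_{l,a}(z')=0$. Since the dimension is finite, each such progression has a constant $K$ with
$$
q_{l,a}(z')\le K\max_{k\text{ in the progression}}|C_lA^{-a}S^kz'|,\qquad z'\in\mathcal U.
$$

By Szemerédi's theorem [16], there is an $\ell$ such that every set of more than $\epsilon\ell/2$ integers in $[0,\ell)$ contains a $d$-term progression. There are finitely many progressions in $[0,\ell)$. So there is $c_2>0$ such that, for every $z'\in\mathcal U$,
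$$
|C_lA^{-a}S^kz'|\ge c_2\,q_{l,a}(z')
$$
for all but at most $\epsilon\ell/2$ values of $k\in[0,\ell)$.

Apply this to $z'=S^{i\ell}z$ for $i=0,1,\dots$, and use (11). This gives the asserted bound at the lags $j=a+p(i\ell+k)<N$. The number of exceptions is at most $p\,(N/(p\ell)+1)\,\epsilon\ell/2$, which is at most $\epsilon N$ for $N\ge N_0=p\ell$. ∎

## Appendix C: Proof of Theorem 1

In each case we show that a suitable fade forces an outage, and that an outage forces such a fade at nearly all the relevant lags. Lemma 1 then gives both bounds.

We work along an arbitrary sequence with $D\uparrow M_{\max}$ and $s\ge s_0$. A small $\epsilon>0$ is fixed and is sent to zero at the end. The time $n$ exceeds all the lags used, and $\gamma_{l,j}=s|h_l(n-j)|^2$. Constants may depend on $\epsilon$, but not on $n$, $D$, $s$ or the gains.

### A. Trajectories

Suppose that $\varrho(A)\ge1$. An input $w=(w_0,\dots,w_{n-1})$, indexed by lag, generates the trajectory $z_n=0$, $z_j=Az_{j+1}+Bw_j$. Write $z_0=Rw$ and
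$$
w^*Qw=|w|^2+\sum_{l,j}\gamma_{l,j}|C_lz_j|^2.
$$
The posterior covariance of the process noise is $Q^{-1}$, so $M(n)=RQ^{-1}R^*$. In particular,
$$
\operatorname{tr}M(n)\ge|z_0|^2/(w^*Qw).
\tag{12}
$$

By controllability $M(n)$ is invertible. The matrix input $\Xi=Q^{-1}R^*M(n)^{-1/2}$ satisfies $\Xi^*Q\Xi=I$, and hence $\|\Xi\|\le1$. It generates a trajectory of $d\times d$ matrices $Z_j$ with
$$
|Z_0|^2=\operatorname{tr}M(n),\qquad\sum_{l,j}\gamma_{l,j}|C_lZ_j|^2\le d,\qquad|Z_{j-i}-A^iZ_j|^2\le\operatorname{tr}W_i.
\tag{13}
$$
Let $P_{\mathcal U}$ be the spectral projection onto $\mathcal U$. The stable part $(I-P_{\mathcal U})Z_j$ is bounded, and $\|A^{-i}\|\le K(1+i)^{d-1}$ on $\mathcal U$. Therefore
$$
|Z_{j+i}-A^{-i}P_{\mathcal U}Z_j|\le K(1+i)^d.
\tag{14}
$$

### B. Unstable Systems

Put $T=\log(sD)$. By (3), the right side of Theorem 1(a) is of order $T\log D$.

*A fade forces an outage.* Take a unit mode $\zeta$ with $b=b(\zeta)>0$. Put $N=\log D/(2b)$ and $k=\lceil(1+\epsilon)N\rceil$. Steer from $z_{k+d}=0$ to $z_k=A^{-k}\zeta$ with an input of norm at most $Ke^{-bk}$, and use zero input otherwise. Then $z_0=\zeta$ and
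$$
w^*Qw\le KD^{-1-\epsilon}+Ks\sum_lY_l(J_l),\qquad J_l=\big(\Lambda_l(\zeta)\cap[0,k)\big)\cup[k,k+d).
$$
By (12), an outage occurs if $Y_l(J_l)\le c/(sD)$ for all $l$. Independence of the channels and Lemma 1(i) give
$$
-\log P_{\rm out}(D)\le\sum_l\mathcal E^{\delta_l(\zeta)}_{\omega,b}(N,T)+(2L\epsilon+o(1))NT.
$$

*An outage forces a fade.* Suppose that $\operatorname{tr}M(n)\ge D$. Some column $z$ of $P_{\mathcal U}Z_0$ has a component with $|z_\alpha|\ge c\sqrt D$. Let $\zeta$ be the mode given by Lemma 2, and put $b=b(\zeta)$. By (14),
$$
|C_lZ_j|\ge cN^{-d}e^{-bj}\sqrt D-KN^d
\tag{15}
$$
for all but $\epsilon N$ of the lags in $\Lambda_l(\zeta)\cap[0,N)$.

If $b>0$, take $N=\log D/(2b)$. For $j\le(1-\epsilon)N$ we have $e^{-bj}\sqrt D\ge D^{\epsilon/2}$, so the first term in (15) dominates. By (13), there are sets $J_l\subset\Lambda_l(\zeta)\cap[0,N)$, each missing at most $3\epsilon N$ elements, with
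$$
Y_l(J_l)\le KN^{2d}/(sD).
\tag{16}
$$
There are finitely many possible mode data and $e^{O(N)}$ choices of these sets. For each choice, Lemma 1(i) bounds the probability that (16) holds for all $l$ by
$$
\exp\Big(-\sum_l\mathcal E^{\delta_l(\zeta)}_{\omega,b}(N,T)+(3L\epsilon+o(1))NT\Big).
$$
The union bound adds only $O(N)=o(NT)$ to the exponent.

If $b=0$, take $N=\log^2D$. The first term in (15) again dominates, and some sensor has $\delta_l(\zeta)\ge1/p$. For $\epsilon<1/(4p)$, (16) holds for this sensor on a set of at least $N/(2p)$ lags. By Lemma 1(ii) and a union bound, this has probability at most $\exp(-cT\log^2D)$, which is negligible. Part (a) follows.

### C. Stable Systems

Put $N=\log(1/\eta)/(2b)$ and $T=\log(s/\eta)$. Let $\mathcal V_l$ be the $A$-invariant subspace spanned by the columns of $A^i\Pi C_l^*$, $0\le i<d$. The quantities $|A^j\Pi C_l^*|$ and $\|A^j|_{\mathcal V_l}\|$ agree up to constant factors. So $A$ has spectral radius $e^{-b}$ on each $\mathcal V_l$ and on $\mathcal V=\sum_l\mathcal V_l$, and
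$$
|A^j\Pi C_l^*|\ge ce^{-bj},\qquad\|A^j|_{\mathcal V}\|\le K(1+j)^de^{-bj}.
$$

*A fade forces an outage.* Put $k=\lceil(1+\epsilon)N\rceil$. Reveal to the receiver all the noiseless measurements $C_lx(i)$ with $i\le n-k$. This can only reduce the error. The conditional mean of $x(n-k)$ given these data lies in $\mathcal V$. Denote its covariance by $\hat\Pi\preceq\Pi$.

For $j\le k$, the conditional covariance of $x(n-j)$ is $\Pi_j=\Pi-A^{k-j}\hat\Pi A^{*(k-j)}$. The conditional cross covariance of $x(n)$ and $C_lx(n-j)$ is $A^j\Pi_jC_l^*$. The matrix $\Pi_jC_l^*$ is bounded and has range in $\mathcal V$. The remaining observations have joint conditional covariance at least $I$, so
$$
\operatorname{tr}M(n)\ge\operatorname{tr}\Pi_0-\sum_l\sum_{j<k}\gamma_{l,j}|A^j\Pi_jC_l^*|^2\ge M_{\max}-Kk^{2d}\Big(e^{-2bk}+s\sum_lY_l([0,k))\Big).
$$
Since $k^{2d}e^{-2bk}=o(\eta)$, an outage occurs if $Y_l([0,k))\le ck^{-2d}\eta/s$ for all $l$.

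*An outage forces a fade.* The Kalman filter is at least as good as the estimator that uses only $y_l(n-j)$. In an outage, therefore,
$$
\eta\ge M_{\max}-\operatorname{tr}M(n)\ge\frac{\gamma_{l,j}|A^j\Pi C_l^*|^2}{1+K\gamma_{l,j}}\ge ce^{-2bj}\frac{\gamma_{l,j}}{1+\gamma_{l,j}}.
$$
For $j<(1-\epsilon)N$ and small $\eta$, this implies $\gamma_{l,j}\le1$, and hence $e^{-2bj}\gamma_{l,j}\le K\eta$. So $Y_l([0,(1-\epsilon)N))\le KN\eta/s$ for all $l$.

Applying Lemma 1(i) to the two fades proves part (b).

### D. Marginally Stable Systems

Here $b=0$ and $T=\log(sDN)$. By (4), $D\sim c_0N^{2m-1}$.

*A fade forces an outage.* Put $k=\lceil(1+\epsilon)N\rceil$ and reveal $x(n-k)$. This restricts the inputs to lags below $k$, for which $|z_j|^2\le|w|^2\operatorname{tr}W_k$. Hence
$$
\operatorname{tr}M(n)\ge\frac{\operatorname{tr}W_k}{1+Ks\operatorname{tr}W_k\sum_lY_l([0,k))}.
$$
Since $\operatorname{tr}W_k/D\to(1+\epsilon)^{2m-1}>1$, an outage occurs if $Y_l([0,k))\le c/(sD)=cNe^{-T}$ for all $l$. Lemma 1(i) and (3) show that the ratio in part (c) is at most $1+o(1)$, for every $p$.

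*An outage forces a fade.* We first show that $Z_j$ is large at most lags. For $j\le(1-\epsilon)N$, (13) and (4) give
$$
|A^jZ_j|\ge\sqrt D-\sqrt{\operatorname{tr}W_j}\ge c\sqrt D.
$$
The stable part is bounded. So for some eigenvalue $\lambda$ of modulus one, with spectral projection $P_\lambda$, the matrix polynomial $\Theta(i)=\lambda^{-i}A^iP_\lambda Z_j$ satisfies $|\Theta(j)|\ge c\sqrt D$. Its degree is less than $m$.

Let $k'=\lfloor\theta N\rfloor$ with $0<\theta<\epsilon$. Any $\epsilon k'$ integers in $[0,k')$ include $m$ that are $\epsilon k'/(2m)$-separated. Lagrange interpolation at these points bounds $|\Theta(j)|$ by $K\theta^{1-m}$ times the largest value of $|\Theta|$ at them. Hence $|\Theta(i)|\ge c\theta^{m-1}\sqrt D$ for all but $\epsilon k'$ values of $i\in[0,k')$. For these $i$ and for $j\ge k'$, (13) and (4) give
$$
|P_\lambda Z_{j-i}|\ge\big(c\theta^{m-1}-K\theta^{m-1/2}\big)\sqrt D,
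$$
where $c$ and $K$ do not depend on $\theta$. Fix $\theta$ so small that the bracket is positive, and let $j$ run over the positive multiples of $k'$ up to $(1-\epsilon)N$. We obtain $|P_{\mathcal U}Z_j|\ge c\sqrt D$ for at least $(1-3\epsilon)N$ lags in $[0,N)$.

Next, divide $[0,N)$ into blocks of the fixed length $N_0$ from Lemma 2. If a block contains one of these lags, then by (14) its first lag $j_0$ also satisfies $|P_{\mathcal U}Z_{j_0}|\ge c\sqrt D$. Every mode has $\delta_l\ge1/p$ for every $l$, because each pair $(A,C_l)$ is detectable. Lemma 2 and (14) therefore give $|C_lZ_j|\ge c\sqrt D$ for at least $(1/p-\epsilon)N_0$ lags of the block.

By (13), for each $l$ there is consequently a set $J_l\subset[0,N)$ with
$$
|J_l|\ge(1/p-5\epsilon)N,\qquad Y_l(J_l)\le K/(sD)=KNe^{-T}.
$$
There are at most $2^{LN}=e^{o(NT)}$ choices of these sets. If $p=1$, Lemma 1(i) yields
$$
-\log P_{\rm out}(D)\ge L\,\mathcal E_{\omega,0}(N,T)-(5L\epsilon+o(1))NT.
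$$
For general $p$, Lemma 1(ii) yields $-\log P_{\rm out}(D)\ge L\beta\,(1/p-5\epsilon-o(1))NT$. Together with (3), these bounds prove part (c). ∎
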